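# Dissolution robustness on every dataset, with a k-means guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for the dissolution point, the cluster-wise analogue of the breakdown point, usually need assumptions on the data. A partitioning method is given for which every cluster of every dataset has dissolution point at least 1/5. In any fixed dimension it is deterministic, uses $O(k\log n)$ clusters for $n$ points, and its within-cluster sum of squares never exceeds that of optimal $k$-means. A randomized version uses $O(k\log n)$ clusters uniformly in the dimension and loses a factor $O(\log^2(2k))$ in expected sum of squares. For fixed $k\ge2$, order $\log n$ clusters are shown to be necessary, in the worst case, for every partitioning method with a finite approximation factor and dissolution points bounded away from zero. If a fixed proportion of the points is trimmed, a number of clusters independent of $n$ suffices for dissolution point 1/10.

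## 1 Introduction

The median has a high breakdown point on every dataset. In cluster analysis, robustness is generally taken to depend on the data. García-Escudero and Gordaliza (1999) found this for trimmed $k$-means. Gallegos and Ritter (2005) obtained a high data-independent breakdown value for a pooled scatter matrix, but needed separation for the cluster means. The dissolution bounds of Hennig (2008), and those for overlapping fixed point clusters in Hennig (2009), also require conditions on the dataset, as do the guarantees of Ackerman et al. (2013). Coretto and Hennig (2017, Section 6) observe that all nontrivial breakdown results in clustering assume strongly clustered data.

The present paper asks whether such assumptions can be removed, and at what cost. The dissolution point makes it possible to ask this, because it refers to single clusters and does not fix their number. To exclude trivial solutions, the method is required to fit every dataset about as well as optimal $k$-means. It turns out that the assumptions can be removed completely. For partitions, fixed dimension and fixed $k\ge2$, the cost is a number of clusters of exact worst-case order $\log n$.

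Some ingredients are known from approximation algorithms. Peeling a dataset in geometrically shrinking layers, with $O(k)$ clusters per layer, is due to Mettu and Plaxton (2004). Nested grids were used to summarize changing data by Frahling and Sohler (2005), the ordering of the grid goes back to Morton (1966), and random hyperplanes are standard in hashing (Datar et al. (2004)). Other notions of stability have been combined with approximation guarantees. Lattanzi and Vassilvitskii (2017) count changes of centres for an algorithm that remembers its earlier solutions. Their lower bound, like the one given here, adds points at rapidly growing distances. Yoshida and Ito (2022) bound the average effect of deleting a random point. Here the method has no memory, the contamination is arbitrary, and every single cluster has to survive.

Section 2 defines the problem. Section 3 introduces the method and states the results, which are proven in Section 4.

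## 2 Robustness concepts

### 2.1 The universal dissolution point

A dataset $\mathbf x$ is a finite set of points. Points with different indexes are distinguished even if they have the same location. A general clustering method (GCM) $E$ maps $\mathbf x$ to a collection $E(\mathbf x)$ of nonempty subsets of $\mathbf x$. These clusters may overlap and need not cover $\mathbf x$. Let $\gamma(C,C')=|C\cap C'|/|C\cup C'|$ be the Jaccard similarity.

Suppose that $\mathbf y$ arises from $\mathbf x$ by adding points. A *successor* of $C\in E(\mathbf x)$ is a cluster $C'\in E(\mathbf y)$ with $\gamma(C,C'\cap\mathbf x)>\frac12$. Disjoint clusters cannot share a successor, because each of them would contain more than half of $C'\cap\mathbf x$.

**Definition 1.** The **dissolution point** $\Delta(E,\mathbf x,C)$ (Hennig (2008, 2009)) is the smallest value of $g/(|C|+g)$ such that some addition of $g$ points leaves $C$ without a successor. It is 1 if there is no such $g$. The **universal dissolution point** of $E$ is
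$$\Delta^*(E)=\inf_{\mathbf x}\ \min_{C\in E(\mathbf x)}\Delta(E,\mathbf x,C).$$

In particular, if $\Delta^*(E)\ge\delta$, then every cluster $C$ has a successor after the addition of at most $\delta|C|$ points.

### 2.2 Fit and number of clusters

A positive $\Delta^*$ alone means little. It is achieved by one cluster containing everything, and by $n$ singletons. Therefore both the fit and the number of clusters have to be controlled.

For data in $\mathbb R^p$, with $\bar C$ denoting the mean of $C$, let
$$W(E,\mathbf x)=\sum_{C\in E(\mathbf x)}\sum_{v\in C}\|v-\bar C\|^2 .$$
Given centres $z_1,\dots,z_k$, the *residual* of a point is its distance to the nearest centre. Write $d_1\ge\dots\ge d_n$ for the ordered residuals, and for $0\le\alpha<1$ put
$$W_{k,\alpha}(\mathbf x)=\min_{z_1,\dots,z_k}\ \sum_{i>\lfloor\alpha n\rfloor}d_i^2 .$$
This is the optimal value of $\alpha$-trimmed $k$-means, and $W_k=W_{k,0}$ is that of $k$-means.

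## 3 Spacing partitions

### 3.1 Definition of spacing partitions

The method uses an auxiliary structure on the sample space, which is chosen without looking at the data.

**Definition 2.** An **ordered tree** consists of a total order $<$ and a symmetric real function $D\ge0$ with $D(u,u)=0$ and
$$D(u,w)=\max\{D(u,v),D(v,w)\}\quad\text{whenever }u\le v\le w. \tag{1}$$

For $\rho\ge0$, the relation $D(u,v)\le\rho$ is an equivalence relation. Its classes are intervals of the order and are called *$\rho$-cells*. The classes of $D(u,v)<\rho$ are called *open $\rho$-cells*. Open 0-cells are taken to be singletons.

Two ordered trees on $\mathbb R^p$ are used. In both, points with the same location have $D=0$ and are ordered by index.

**Grid tree.** Take the cubes $2^\ell\big(a+\frac{(-1)^\ell}{3}(1,\dots,1)+[0,1)^p\big)$ with $\ell\in\mathbb Z$ and $a\in\mathbb Z^p$. They are nested, and any two points lie in a common cube. Let $D(u,v)$ be the diameter of the smallest such cube. Order $u$ and $v$ by the lexicographic order of the two subcubes of the next level that contain them.

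**Hyperplane tree.** Take a Poisson process of triples $(\xi,b,t)\in\mathbb R^p\times\mathbb R\times(0,\infty)$ with intensity $N_p(0,I)(d\xi)\,db\,dt$. A triple is read as a hyperplane arriving at time $t$. It *separates* two points if exactly one of them lies in the half-space $\{\langle\xi,\cdot\rangle>b\}$. Almost surely the times are distinct, every bounded set is cut by finitely many hyperplanes up to any given time, and the pairs $(\xi,b)$ are dense. Only such outcomes are considered. Any two different locations $u,v$ then have a first separating hyperplane, at time $\tau(u,v)$. Put $D(u,v)=1/\tau(u,v)$, and put $u<v$ if $v$ lies in its half-space.

In both cases, transitivity and (1) follow by looking at the first split of three given points.

Now sort the data as $x_{(1)}<\dots<x_{(n)}$. For $s=1,2,4,\dots$ define the *$s$-spacing*
$$\kappa_s(x_{(i)})=D(x_{(i-s)},x_{(i)})\ \text{ for } i>s,\qquad \kappa_s(x_{(i)})=\infty\ \text{ for } i\le s .$$
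The *$s$-ranking* lists the points by decreasing $\kappa_s$, with ties in increasing order. Fix an integer $J\ge2$, and let $R_s=R_s(\mathbf x)$ consist of the first $\min(n,Js)$ points of the $s$-ranking. These may be thought of as the outliers relative to groups of size $s$. The construction rests on two exact properties of these sets.

**Lemma 1.** *For every ordered tree, every dataset $\mathbf x$ and every $s$:*

*(a) $R_s\subseteq R_{2s}$.*

*(b) If $\mathbf x'=\mathbf x\cup\{y\}$, then $R_s(\mathbf x')\subseteq R_s(\mathbf x)\cup\{y\}$. Hence no old point enters $R_s$, and at most one leaves it, in which case $y$ enters.*

**Definition 3.** The **spacing partition** $S_{J,0}(\mathbf x)$ has the following clusters.

- Every point of $R_1$ is a singleton cluster.
- For each $s=1,2,4,\dots$, cut $R_{2s}$, in increasing order, into consecutive blocks of $s$ points (the last may be shorter). The nonempty sets $B\setminus R_s$, where $B$ is such a block, are the clusters of *layer $s$*.

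For $0<\alpha<1$, list the points of $R_1,\ R_2\setminus R_1,\ R_4\setminus R_2,\dots$ one set after the other, each in increasing order. The **trimmed spacing partition** $S_{J,\alpha}(\mathbf x)$ is obtained by removing the first $\lfloor\alpha n\rfloor$ points of this list from their clusters.

The computation needs one sort and one selection per layer, hence $O(n\log n)$ comparisons and evaluations of $D$. Apart from exchanging points with identical locations, the result does not depend on the order in which the data are presented.

### 3.2 Robustness and fit of spacing partitions

The first theorem assumes nothing about the data or the tree.

**Theorem 1.** *Let $J\ge2$ and take any ordered tree.*

*(a) $S_{J,0}$ partitions a dataset of $n>J$ points into at most $J+2J\lceil\log_2(n/J)\rceil$ clusters, and*
$$\Delta^*(S_{J,0})\ge\tfrac15 .$$
*More precisely, let $\mathbf y$ arise from $\mathbf x$ by adding $g$ and deleting $h$ points. For every cluster $C$ of $\mathbf x$ there is a set $C'$, either a cluster of $\mathbf y$ or empty, with*
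$$|C\setminus C'|\le g+2h,\qquad |C'\setminus C|\le 2g+h. \tag{2}$$

*(b) For $0<\alpha<1$, $S_{J,\alpha}$ has at most $J+2J\lceil\log_2(2/\alpha)\rceil$ clusters, and $\Delta^*(S_{J,\alpha})\ge\frac1{10}$.*

The choice of the tree matters only for the fit.

**Theorem 2.** *Let $k\ge1$, $0<\epsilon\le1$, $0\le\alpha<1$ and $J=2k\lceil(17/\epsilon)^p\rceil$. Use the grid tree on $\mathbb R^p$. Take any dataset, any $k$ centres and any $\rho>0$, and let $t(\rho)$ be the number of residuals larger than $\rho$. Then the clusters of $S_{J,\alpha}(\mathbf x)$ of diameter larger than $\epsilon\rho$ contain together at most*
$$4\big(t(\rho)-\lfloor\alpha n/4\rfloor\big)_+ \tag{3}$$
*points. Consequently*
$$W(S_{J,\alpha},\mathbf x)\le2\epsilon^2\,W_{k,\alpha/4}(\mathbf x).$$
*For $\alpha=0$, the clusters can be merged into at most $k$ groups whose sum of squares is at most $(1+2\epsilon)^2W_k(\mathbf x)$.*

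With $\epsilon=0.7$, the method never fits worse than optimal $k$-means. With small $\epsilon$, it cuts a nearly optimal $k$-means partition into pieces that are all robust. Here $J$ is exponential in $p$. Randomization removes the dependence on $p$.

**Theorem 3.** *Let $k\ge1$, $0\le\alpha<1$ and $J=11k$. Use the hyperplane tree. There is an absolute constant $c$ such that, for every $p$ and every fixed dataset in $\mathbb R^p$,*
$$\mathbb E\,W(S_{J,\alpha},\mathbf x)\le c\,\log^2(2k)\,W_{k,\alpha/44}(\mathbf x).$$

Only the fit is bounded in expectation. Theorem 1 applies to each outcome of the tree, so it covers contamination chosen with knowledge of the hyperplanes. The distribution of the clustering is unchanged by translations, rotations and rescalings of the data. The first two preserve the intensity, and the third amounts to rescaling time.

*Example 1.* Suppose that the data consist of $k$ groups, each lying in a ball of radius $\rho$, and that different groups are more than $\epsilon\rho$ apart. For $k$-means with $k\ge2$, one sufficiently remote added point forms its own cluster, so that some other cluster has to mix groups. For the method of Theorem 2, no cluster of the original data mixes groups. After $g$ points have been added anywhere, the clusters that mix groups contain at most $4g$ points in total, by (3).

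### 3.3 Lower bounds

The additional clusters cannot be avoided, however weak the approximation guarantee is.

**Theorem 4.** *Let $k\ge2$, $p\ge1$, $0<\delta\le1$, $0\le\alpha<1$ and $n\in\mathbb N$. Put $N=\min(n,1/\alpha)$, with $N=n$ for $\alpha=0$. Let $E$ be a GCM on $\mathbb R^p$ with $\Delta^*(E)\ge\delta$. Suppose that, for some finite $A$ and every dataset $\mathbf x$ of at most $n$ points, $E$ returns at most $K$ clusters, leaves at most $\alpha|\mathbf x|$ points uncovered, and satisfies $W(E,\mathbf x)\le A\,W_k(\mathbf x)$.*

*(a) If the clusters are disjoint and $N>8k$, then*
$$K\ge\frac{k\log(N/(8k))}{83\log(k/\delta)} .$$

*(b) If the clusters may overlap and $N>8k$, then*
$$K\ge\frac{(k-1)\log(N/(8k))}{\log(32kK/\delta)} .$$

*(c) If the clusters are disjoint, $\alpha=0$ and $\delta>\frac13$, then $K>\sqrt n-1$.*

*The same holds for a randomized method if the bound on $W$ holds in expectation and the other assumptions hold for every outcome.*

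Thus, for disjoint clusters and fixed $k$ and $p$, the orders $\log n$ and $\log(1/\alpha)$ in Theorem 1 are optimal. By (b), overlap can save at most a factor of order $\log\log n$. By (c), the constant $\frac15$ cannot be raised above $\frac13$ for partitions with logarithmically many clusters.

Some questions remain. The best const lies between $\frac15$ and $\frac13$, and for large $n$ the dependence of the number of clusters on $k$ is determined only up to a factor $\log k$. Spacing partitions are not affine equivariant. They also generally split a homogeneous group into several clusters, so they do not estimate the number of groups.

## 4 Proofs

The following observation is used repeatedly. For $\rho\ge0$,
$$U_s(\rho):=\{v\in\mathbf x:\ \kappa_s(v)>\rho\}\ \text{ consists of the first $s$ data points of every $\rho$-cell} \tag{4}$$
(all of them, if the cell has fewer). Likewise, $\{\kappa_s\ge\rho\}$ consists of the first $s$ data points of every open $\rho$-cell.

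**Proof of Lemma 1:** Both statements are obvious if $n<Js$. Otherwise let $w$ be the last point of $R_s$ in the $s$-ranking, and put $\theta=\kappa_s(w)$. This is finite because $J\ge2$. Then
$$R_s=\{v\le w:\ \kappa_s(v)\ge\theta\}\cup\{v>w:\ \kappa_s(v)>\theta\}. \tag{5}$$

(a) Let $T$ be the right-hand side of (5) with $\kappa_{2s}$ in place of $\kappa_s$. It is an initial segment of the $2s$-ranking. The first $s$ points of $\mathbf x$ belong to both $R_s$ and $T$. For $i>s$, (1) gives
$$\kappa_{2s}(x_{(i)})=\max\{\kappa_s(x_{(i)}),\kappa_s(x_{(i-s)})\}.$$
Therefore $R_s\subseteq T$, and $x_{(i)}\in T$ implies that $x_{(i)}$ or $x_{(i-s)}$ belongs to $R_s$. It follows that $|T|\le2Js$, so $R_s\subseteq T\subseteq R_{2s}$.

(b) Let $T'$ be the right-hand side of (5) evaluated in $\mathbf x'$, with the same $w$ and $\theta$. It is an initial segment of the $s$-ranking of $\mathbf x'$. The spacings of old points do not increase, so $T'\subseteq R_s(\mathbf x)\cup\{y\}$. By (4), a point $v\in R_s(\mathbf x)$ can be missing from $T'$ in only two ways:

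- $v\le w$, $y<v$, and $v$ is the $s$th point of $\mathbf x$ in the open $\theta$-cell of $y$;
- $v>w$, $y<v$, and $v$ is the $s$th point of $\mathbf x$ in the $\theta$-cell of $y$.

In either case $y\in T'$. The two cases cannot both occur, because the $s$th point of a cell does not come after the $s$th point of a subcell. Hence $|T'|\ge Js$, and $R_s(\mathbf x')\subseteq T'$. $\square$

**Proof of Theorem 1:** (a) By Lemma 1(a), the clusters form a partition. Layer $s$ has at most $2J$ clusters and is empty unless $Js<n$. This gives the count.

For the singletons of $R_1$, (2) holds with $C'=\emptyset$ as soon as $g+h\ge1$, and the dissolution point of a singleton is at least $\frac12$ by definition.

Let $B_{s,j}$ be the $j$th block of $R_{2s}$, possibly empty, and put $C_{s,j}=B_{s,j}\setminus R_s$. Add one point. By Lemma 1(b), the ordered set $R_{2s}$ undergoes at most one insertion and one deletion. The elements between these two places, or after the insertion if there is no deletion, move by one position. All others stay. So $B_{s,j}$ loses at most one point and gains at most one. No old point enters $R_s$, and at most one leaves it. Therefore $C_{s,j}$ loses at most one point and gains at most two.

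A deletion is the reverse of an addition. Summing over single steps gives (2) with $C=C_{s,j}(\mathbf x)$ and $C'=C_{s,j}(\mathbf y)$. For $h=0$,
$$\gamma(C,C'\cap\mathbf x)\ge\frac{|C|-g}{|C|+2g},$$
which exceeds $\frac12$ if $g<|C|/4$. Dissolution therefore requires $g/(|C|+g)\ge\frac15$.

(b) Layer $s$ contributes only if $\alpha n/2<Js<n$, which gives the count. Singletons are treated as before.

For $t\le n$, let $T_t$ be the set of the first $t$ points of the list in Definition 3. Let $R$ be the set $R_s$ with the largest $s$ such that $Js\le t$, or $R=\emptyset$ if $t<J$. Then $T_t$ consists of $R$ and the first $t-|R|$ points of the next set in the list.

Add one point $y$. By Lemma 1(b), this next set loses at most one point. It can gain only $y$ or the point leaving $R$, and not both. Its initial part of length $t-|R|$ therefore gains at most one point. So $T_t$ gains at most one old point besides $y$, and loses at most two points.

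The trimmed clusters of layer $s$ are $B_{s,j}\setminus T_t$ with $t=\max(Js,\lfloor\alpha n\rfloor)$. An addition increases this $t$ by at most one. Each such cluster thus loses at most three points and gains at most three. After $g$ additions the Jaccard similarity is at least $(|C|-3g)/(|C|+3g)$, which exceeds $\frac12$ for $g<|C|/9$. $\square$

The next lemma is needed for both results on the fit.

**Lemma 2.** *If $|U_s(\rho)|\le Js$, then every cluster of layer $s$ lies in a single $\rho$-cell, and this cell contains more than $s$ data points.*

**Proof.** $U_s(\rho)$ is an initial segment of the $s$-ranking, so $U_s(\rho)\subseteq R_s\subseteq R_{2s}$. Let $v$ belong to a cluster of layer $s$. Then $v\notin U_s(\rho)$. By (4), $v$ is preceded in its $\rho$-cell by $s$ points of $R_{2s}$. A point $u<v$ from another $\rho$-cell precedes all of these, because cells are intervals. So $u$ and $v$ cannot lie in the same block of $s$ consecutive points of $R_{2s}$. $\square$

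**Proof of Theorem 2:** The $\epsilon\rho$-cells are the grid cubes with diameter in $(\epsilon\rho/2,\epsilon\rho]$. Those meeting a ball of radius $\rho$ lie in the concentric ball of radius $2\rho$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so their number is at most
$$\frac{(2\pi e/p)^{p/2}(2\rho)^p}{(\epsilon\rho/(2\sqrt p))^p}\le(17/\epsilon)^p .$$
All but $t=t(\rho)$ data points therefore lie in at most $J/2$ such cells. By (4),
$$|U_s(\epsilon\rho)|\le Js/2+t .$$

Let $s_0$ be the smallest of $1,2,4,\dots$ with $Js_0/2\ge t$. By Lemma 2, all clusters of layers $s\ge s_0$ have diameter at most $\epsilon\rho$. If $s_0=1$, the remaining clusters are singletons. Otherwise they lie in $R_{s_0}$, and $|R_{s_0}|\le Js_0<4t$. This set is an initial segment of the trimming list, so at most $(4t-\lfloor\alpha n\rfloor)_+$ of its points remain after trimming. This proves (3).

Integrating (3) against $2\rho\,d\rho$ gives
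$$\sum_C|C|\operatorname{diam}(C)^2\le4\epsilon^2\sum_{i>\lfloor\alpha n/4\rfloor}d_i^2. \tag{6}$$
Since $\sum_{v\in C}\|v-\bar C\|^2\le\frac12|C|\operatorname{diam}(C)^2$, the bound on $W$ follows by minimizing over the centres.

For the last statement, take optimal centres and assign each cluster $C$ as a whole to a centre at minimum distance from $C$. The distance of $v\in C$ to this centre is at most its residual plus $\operatorname{diam}(C)$. Minkowski's inequality and (6) give the factor $(1+2\epsilon)^2$. $\square$

**Proof of Theorem 3:** The letter $c$ denotes absolute constants that may change from line to line, and $\|\cdot\|_q$ is the $L^q$-norm of a random variable. Fix centres $z_1,\dots,z_k$ and assign every point to a nearest one.

Fix a layer $s$ with $Js<n$. Let $W^{(s)}$ be the sum of squares of its clusters before trimming, which trimming can only reduce. Put
$$m=ks,\qquad r_s=\max_{i>m}\ d_i\,(i/m)^{1/4}.$$
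The main step is to show
$$\mathbb E\,W^{(s)}\le c\,m\,r_s^2\log^2(2k). \tag{7}$$
If $r_s=0$, then $|U_s(0)|\le2ks$, and $W^{(s)}=0$ by Lemma 2. Otherwise, by scale invariance, assume $r_s=1$. Then $d_i\le(m/i)^{1/4}\le1$ for $i>m$.

For $L=1,2,4,\dots$, consider only the hyperplanes arriving before time $1/L$. They generate the $L$-cells. The following notions depend on $L$.

- A hyperplane is *near* $a\in\mathbb R^p$ if $|\langle\xi,a\rangle-b|\le L^{1/4}$.
- A data point is *loose* if it has one of the $m$ largest residuals (ties broken in a fixed way), or if it is separated from its centre by a hyperplane that is not near that centre. Otherwise it is *tight*.
- Two points of $\mathbb R^p$ are *linked* if every hyperplane separating them is near at least one of them.

*Step 1: loose points.* Let $Z$ be standard normal. Then $\mathbb E(|Z|-a)_+\le e^{-a^2/2}$ for $a\ge0$. For $i>m$, the probability that the point with residual $d_i$ is loose is at most the expected number of hyperplanes causing this. That number is
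$$L^{-1}\,\mathbb E\big(d_i|Z|-L^{1/4}\big)_+\le\exp\big(-\tfrac12\sqrt{Li/m}\big).$$
Let $M$ be the number of loose points. Comparing sums with integrals gives
$$\mathbb E(M-m)\le c\,mL^{-3},\qquad \sum_{v\in\mathbf x}P(v\text{ loose})^{1/12}\le c\,m. \tag{8}$$

*Step 2: the level of the layer.* The number $A_j$ of hyperplanes near $z_j$ is Poisson with mean $\mu=2L^{-3/4}\le2$. Hence
$$\mathbb E(2^{A_j}-8)_+\le\sum_{a\ge4}\frac{(2\mu)^a}{a!}\le cL^{-3}.$$
The tight points with centre $z_j$ occupy at most $2^{A_j}$ cells. By (4),
$$|U_s(L)|\le s\sum_j2^{A_j}+M .$$
This is at most $11ks=Js$ unless $\sum_j(2^{A_j}-8)_+>k$ or $M-m>m$. By Markov's inequality, these events have probability at most $cL^{-3}$.

Let $L^*$ be the first $L$ with $|U_s(L)|\le Js$. It is finite, because all data lie in one $L$-cell for large $L$. Applying the last estimate at $L/2$ (the case $L=1$ being trivial) gives
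$$P(L^*=L)\le cL^{-3}. \tag{9}$$

*Step 3: linked pairs.* Put $c_0=\sqrt{2/\pi}$. The number of hyperplanes that separate $a$ from $a'$ and are near neither is Poisson with mean
$$L^{-1}\,\mathbb E\big(|\langle\xi,a-a'\rangle|-2L^{1/4}\big)_+\ge c_0\|a-a'\|/L-2 .$$
Let $\rho=(48/c_0)L\log(2k)$ and
$$\psi(a,a')=\|a-a'\|^2\ 1\big[a,a'\text{ linked},\ \|a-a'\|>\rho\big].$$
Then, for any fixed $a,a'$,
$$\|\psi(a,a')\|_{12}\le c\sup_{d>\rho}d^2e^{-c_0d/(12L)}\le cL^2e^{-c_0\rho/(24L)}\le cL^2/k^2. \tag{10}$$

*Step 4: the sum of squares.* Suppose $L^*=L$. By Lemma 2, each cluster of the layer lies in an $L$-cell $Q$ with more than $s$ data points. Its sum of squares is at most the sum of squared distances to any reference point.

If $Q$ contains a tight point $w$, use its centre $z_j$ as reference point. Every $v\in Q$ is linked to $z_j$, since a hyperplane separating them also separates $w$ from $z_j$. For loose $v$, use the resulting bound
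$$\|v-z_j\|^2\le\rho^2+\psi(v,z_j).$$
If $v\in Q$ is tight with centre $z_i$, a hyperplane separating $z_i$ from $z_j$ separates $v$ from $z_i$ or $w$ from $z_j$. So $z_i$ and $z_j$ are linked, and
$$\|v-z_j\|^2\le2+2\rho^2+2\psi(z_i,z_j).$$

If $Q$ contains no tight point, use the mean of $Q\cap\mathbf x$. Points in one cell are linked. By convexity, the squared distance of $v\in Q$ to this mean is at most
$$\rho^2+\frac1s\sum_{u\text{ loose}}\psi(u,v).$$

The layer has at most $Js=11m$ points. Thus $W^{(s)}\le Y_L$ on $\{L^*=L\}$, where
$$Y_L=22m\Big(1+\rho^2+\sum_{i,j}\psi(z_i,z_j)\Big)+\sum_{v\text{ loose}}\sum_j\psi(v,z_j)+\frac1s\sum_{u,v\text{ loose}}\psi(u,v).$$
Apply Minkowski's inequality in $L^4$. Each random summand is a product of one $\psi$ and at most two indicators of looseness, so Hölder's inequality bounds it by the product of their $L^{12}$-norms. With (8) and (10),
$$\|Y_L\|_4\le c\,m\rho^2+c\,\frac{L^2}{k^2}\Big(mk^2+mk+\frac{m^2}{s}\Big)\le c\,mL^2\log^2(2k).$$
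By Hölder's inequality and (9),
$$\mathbb E\,W^{(s)}\le\sum_LP(L^*=L)^{3/4}\|Y_L\|_4\le c\,m\log^2(2k)\sum_LL^{-1/4}.$$
The sum runs over powers of two and converges. This proves (7).

*Step 5: summation over the layers.* The residuals decrease, so $\sqrt i\,d_i^2\le2\sum_{i/2<l\le i}d_l^2/\sqrt l$. Hence
$$m\,r_s^2\le2\sqrt m\sum_{l>m/2}d_l^2/\sqrt l .$$
A layer contributes after trimming only if $2Js>\alpha n$, that is, $m/2>\alpha n/44$. For fixed $l$, the sum of $\sqrt m$ over the values $m=k,2k,4k,\dots$ below $2l$ is less than $5\sqrt l$. So the sum of $m\,r_s^2$ over the contributing layers is at most $10\sum_{l>\alpha n/44}d_l^2$. Summing (7) and minimizing over the centres finishes the proof. $\square$

**Proof of Theorem 4:** Let $e_1$ be a unit vector and $\Lambda\ge4k$. For $j=1,\dots,n$ and $l=1,\dots,k-1$, choose a *group* $P_{j,l}$ of $n$ distinct points within distance 1 of $l\Lambda^je_1$. Call $j$ its *stage*. Consider the datasets formed from at most $n$ of these points. Their number is finite and does not depend on $\Lambda$.

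Let $j$ be the highest stage occurring in such a dataset. Using the centres $0$ and $l\Lambda^je_1$, $l=1,\dots,k-1$, shows that $W_k\le nk^2\Lambda^{2j-2}$. A cluster containing points both inside and outside a group of stage $j$ has diameter at least $\Lambda^j/2$, hence sum of squares at least $\Lambda^{2j}/8$. For large $\Lambda$, therefore, in all these datasets
$$\text{every cluster that meets a group of the highest stage is contained in that group.} \tag{11}$$
For a randomized method, (11) fails for a given dataset with probability at most $8Ank^2/\Lambda^2$. By a union bound, for large $\Lambda$ some outcome satisfies (11) for all of them. Fix such an outcome.

(a), (b) Put $m_*=\max(1,2\alpha n)$ and $m_1=\lfloor n/(2k)\rfloor$, so that $m_1/m_*\ge N/(8k)>1$. Start from the empty set. At step $j$, provided that $m_j\ge m_*$, add $m_j$ points from each group of stage $j$, and call the result $\mathbf x^j$.

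At most $\alpha n\le m_j/2$ points are uncovered. By (11), at least half of the points added from each group are covered by clusters inside that group. Now *mark* $q_j$ disjoint clusters inside the groups of stage $j$, each with at least $a_j$ points, as follows.

- In case (a), let $n_1\ge n_2\ge\dots$ be the sizes of the clusters inside these groups. Each is at most $m_j$, and their sum is at least $(k-1)m_j/2$. Those with index at least $(k-1)/4$ therefore sum to at least $m_j/4$. Since $\sum i^{-2}<2$, there is an index $q_j\ge(k-1)/4\ge k/8$ with $n_{q_j}\ge a_j:=m_j/(8q_j^2)$. Mark the $q_j$ largest.
- In case (b), each of the groups contains a cluster with at least $a_j:=m_j/(2K)$ points. Mark one per group, so that $q_j=k-1$.

Put $m_{j+1}=\lfloor\delta a_j/(8k)\rfloor$. Stop at the first $T$ with $m_{T+1}<m_*$. The $m_j$ at least halve at every step. So $|\mathbf x^T|\le2km_1\le n$, and at most $2km_{j+1}\le\delta a_j/4$ points are added after step $j$.

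Every marked cluster $C$ thus has a successor $C'\in E(\mathbf x^T)$, and $|C|/2<|C'|<3|C|$. Marked clusters of the same step have different successors because they are disjoint. A successor from step $j$ has more than $a_j/2$ points, whereas one from a later step has fewer than $3m_{j+1}<a_j/2$. All successors are therefore different, and
$$K\ge\sum_{j=1}^Tq_j. \tag{12}$$

Let $b_j=16km_j/(\delta a_j)$. Then $m_{j+1}\ge m_j/b_j$ for $j<T$, and $m_T/b_T<m_*$. Hence
$$\sum_{j=1}^T\log b_j\ge\log(m_1/m_*)\ge\log(N/(8k)). \tag{13}$$
In case (b), $b_j=32kK/\delta$, and (12) and (13) give the claim. In case (a), $b_j=128kq_j^2/\delta$. Using $k\ge2$ and $q_j\ge k/8$,
$$\log b_j\le10\log(k/\delta)+2q_j/k\le83\,\frac{q_j}{k}\log(k/\delta),$$
and the claim follows in the same way.

(c) Since $\delta>\frac13$, a cluster with at least two points has a successor after any single addition. The successor again has at least two points.

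Suppose that $(K+1)^2\le n$. Add, one at a time, $K+1$ points from $P_{1,1}$, then $K+1$ points from $P_{2,1}$, and so on, for $K+1$ batches. By (11), each completed batch is a union of at most $K$ clusters, so one of them has at least two points. Follow this cluster through its successors from then on.

Clusters being followed remain different, because disjoint clusters cannot share a successor. They also stay outside the batch currently being added: a successor shares a point with its predecessor, so (11) applies at every step. Each batch therefore contributes a new cluster. At the end there are $K+1$ clusters, a contradiction. $\square$
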